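\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}

\title{Understanding the Hardness of Learning Automata\\ from Random Walks via Noise Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite automata can be learned in polynomial time with membership queries, and under cryptographic assumptions they cannot be learned from independent uniform examples. Between these models lies the random walk model, in which consecutive examples differ in at most one random bit. A walk can replace queries for decision trees and DNF formulas. We ask whether it can do so for automata, and show that it cannot, assuming that learning with rounding is hard for polynomial prime moduli. A complementary algorithm rests on {\em noise stability}, which \citet{saunshi} used to study datamodels. The results are: (a) No polynomial-time algorithm learns automata from a noise-free uniform random walk, even improperly and to error $0.49$. (b) If the bits are updated in reading order, a matrix version of noise stability learns every automaton in polynomial time. (c) Rounded inner products of a constant number of linearly related vectors can be generated from independent samples, with a modulus that does not grow with the number of samples.
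\end{abstract}

\section{Introduction}

Many learning algorithms need to choose the points that get labeled, although a learner often has no such control. Deterministic finite automata are the classical example. They are learnable in polynomial time with membership queries \citep{angluin}. From independent examples they are cryptographically hard to learn \citep{kv}, and \citet{dv} showed that this remains true under the uniform distribution.

Passive data need not be independent, however. In the {\em random walk model} \citep{bfh,bmos}, each example is obtained from the previous one by redrawing a random bit. \citet{bmos} showed that this suffices to learn decision trees and DNF formulas in polynomial time, which had previously needed queries. Their work left open which other query-learnable classes carry over. They did separate walks from queries, but with a class designed for the purpose: a pseudorandom function whose key is written on a few inputs that the walk never visits. For automata we know of neither an efficient algorithm nor a lower bound in this model. Nor do we know of a standard concept class that was shown to separate the two models.

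Our learning algorithm uses an idea from the study of training data. \citet{saunshi} observed that the noise stability of a black-box function is a sum of nonnegative Fourier weights, and that correlated pairs estimate it at a cost independent of the dimension. By combining several noise rates they measure how well a linear datamodel fits without training one. They also showed that a saturated threshold can be almost unaffected by single coordinates and yet strongly affected by groups.

A walk supplies correlated pairs at every noise rate, so it is natural to try the same measurements on an automaton. We show that they learn the automaton if the noise is applied to prefixes. If the noise falls on random coordinates, we can instead design the automaton's components, on a ladder of time scales, so that the whole walk becomes useless. One of the two components resembles the saturated threshold above.

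\subsection{Conceptual framework (learning from a walk)}

The target $f\colon\{\pm1\}^n\to\{\pm1\}$ is computed by a deterministic finite automaton with at most $m$ states, which reads $x_1,\dots,x_n$ in order. A {\em walk} starts at a uniform point $x^0$. Step $t$ {\em updates} one coordinate, replacing it by a fresh uniform bit, and produces $x^t$. The learner knows $n$ and $m$. It sees every $x^t$, every label $f(x^t)$ and the index of every update. In the {\em random walk} the indices are independent and uniform. In the {\em cyclic walk} of \citet{roch} they follow a fixed cycle, which we take to be $1,2,\dots,n$. The learner may output any circuit, and its error is measured under the uniform distribution. We prove the following.

\begin{enumerate}[leftmargin=*]
\item Automata are learnable in polynomial time from the cyclic walk (Theorem~\ref{thm:cyclic}). This short argument identifies the statistic that a lower bound must hide.
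\item Our main result is that automata are not learnable in polynomial time from the random walk, under learning with rounding (Theorem~\ref{thm:main}). Labels are noise-free and the learner is otherwise unrestricted.
\item The reduction must label inputs that satisfy linear relations. Theorem~\ref{thm:boxes} gives an exact geometric decomposition that makes this possible.
\end{enumerate}

\subsection{Other related work}

\citet{jw} learn thresholds of parities from the random walk in quasi-polynomial time, and \citet{am} learn juntas agnostically. \citet{roch} learns thresholds of parities from the cyclic walk. He also proves a statistical query lower bound for pairs at one noise rate, and notes that it does not settle the random walk model. \citet{elsw} separate walks from independent examples.

The lower bound of \citet{dv} assumes local pseudorandom generators and concerns independent examples. Ours uses a different assumption and applies to a stronger learner. We borrow their device of reading many candidate encodings and using the first valid one. \citet{bds} show that local queries do not help to learn automata in the distribution-free setting, where the reduction may choose the input distribution. \citet{gfnl} prove statistical query lower bounds for semiautomata. Positive results for automata with random labels or transitions include \citet{freund}, whose walk is on the state graph, and \citet{cheng}.

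Learning with rounding is due to \citet{bpr}. \citet{cgkm} used its polynomial-modulus version to prove hardness of learning neural networks. The algorithm in Section~\ref{sec:stability} is a sampled form of the tensor-train decomposition \citep{oseledets}. Similar iterated projections appear in \citet{liliu}, \citet{dk} and \citet{bakshi}, and we claim no novelty for that technique.

\section{Harmonic analysis, noise stability and automata}
\label{sec:stability}

This section defines noise stability with respect to a set of coordinates and relates it to the states of an automaton.

\subsection{Preliminaries: noise stability}

Every $g\colon\{\pm1\}^n\to\R^r$ has a Fourier expansion $g(x)=\sum_S\widehat g_S\prod_{i\in S}x_i$ with $\widehat g_S\in\R^r$ \citep{odonnell}. Let $x$ be uniform, and let $x'$ be obtained from it by redrawing the coordinates in a set $U$. Orthonormality gives
\begin{equation}
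K_U(g):=\E\big[g(x)g(x')^\top\big]=\sum_{S\cap U=\emptyset}\widehat g_S\,\widehat g_S^{\,\top},
\qquad h_U(g):=\operatorname{tr}K_U(g).
\label{eq:stability}
\end{equation}
For $r=1$, averaging over a set $U$ that contains each coordinate with probability $1-\rho$ gives the polynomial $h(\rho)=\sum_S\widehat g_S^{\,2}\rho^{|S|}$ studied by \citet{saunshi}. Given the update indices, any two points of a walk form such a pair $(x,x')$, where $U$ is the set of coordinates updated between them.

\subsection{Automata through the lens of noise stability}

Let $u$ be a vector of orthonormal functions of the first $t$ bits, and let $U=\{1,\dots,t\}$. The matrix $K_U(fu)$ is positive semidefinite by \eqref{eq:stability}. Its rank is at most $m$, because the prefix affects $f$ only through a state. Its range shows which combinations of the functions in $u$ are worth keeping.

\begin{theorem}[Cyclic walks suffice]
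\label{thm:cyclic}
Automata with $m$ states can be learned from the cyclic walk to error $\epsilon$, with probability $1-\delta$, in time $\poly(n,m,1/\epsilon,1/\delta)$.
\end{theorem}

\begin{proof}[Proof sketch]
Maintain at most $m$ orthonormal functions of the prefix. To pass from $t-1$ bits to $t$ bits, add their products with $x_t$, estimate $K_U(fu)$, and keep its top $m$ eigenvectors. The losses from different steps add up, because each step is an orthogonal projection.
\end{proof}

The full proof is in Appendix~\ref{app:cyclic}.

\section{Noise stability and the limits of a random walk}
\label{sec:hard}

A random walk almost never redraws a long prefix while leaving a long suffix alone. We now show that no other use of the walk makes up for this. For $t\in\Z_q=\{0,\dots,q-1\}$ write $\lfloor t\rfloor_p=\lfloor pt/q\rfloor$.

\begin{assumption}[Learning with rounding, LWR]
\label{as:lwr}
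Fix any integer $a\ge3$. Let $q$ be the least prime with $q\ge d^a$, let $p=\lfloor q/d\rfloor$, and let $s\in\Z_q^d$ be uniform. A {\em real} sample is $(v,\lfloor\langle s,v\rangle\rfloor_p)$ and a {\em null} sample is $(v,\lfloor t\rfloor_p)$, where $v\in\Z_q^d$ and $t\in\Z_q$ are fresh and uniform. No $\poly(d)$-time algorithm distinguishes a source of real samples from a source of null samples with advantage $1/\poly(d)$ for all large $d$.
\end{assumption}

This is the problem of \citet{bpr} with a polynomial prime modulus and rounding intervals of length about $d$. The reductions from learning with errors in \citet{bpr}, \citet{akpw} and \citet{bgmrr} need a larger modulus or a bound on the number of samples, so we state it as an assumption in its own right. Some assumption is unavoidable, since automata are learnable if $\mathrm P=\mathrm{NP}$.

\begin{theorem}[Random walks do not suffice]
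\label{thm:main}
Suppose Assumption~\ref{as:lwr} holds, and let $\gamma>0$ be a constant. No $\poly(n,m)$-time algorithm learns every $m$-state automaton from the random walk to error $\frac12-\gamma$ with probability at least $\gamma$. The same holds for the walk that flips a random bit at every step, and for learners that receive $\rho$-correlated pairs at adaptively chosen rates $\rho\in[0,1]$.
\end{theorem}

The hard automata are layered, so the theorem also covers read-once branching programs with a known variable order. This section constructs them, and Section~\ref{sec:related} completes the reduction.

\subsection{Why should a walk reveal less than queries?}

We use two components with opposite responses to noise. The first is a threshold in its saturated range.

\begin{example}[Vote]
\label{ex:vote}
A {\em vote} consists of an odd number $M$ of coordinates. Its outcome is $1$ if their sum is positive and $0$ otherwise. It is {\em clear} if the sum exceeds $2d$ in absolute value. A uniform vote fails to be clear with probability at most $2d/\sqrt M$. Changing fewer than $d$ coordinates of a clear vote never changes its outcome.
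\end{example}

\begin{example}[Clock]
\label{ex:clock}
A {\em clock} consists of $N$ coordinates, and its reading is the number of $+1$'s among them. Let $g$ be the indicator vector of the reading. If a nonempty set $U$ of its coordinates is redrawn, the reading is unchanged with probability
\[
h_U(g)=\binom{2|U|}{|U|}4^{-|U|}\le|U|^{-1/2}.
\]
\end{example}

Take $k$ clocks, and let each reading select a vector from a table written in votes. The label will be a rounding of $\langle s,Z\rangle$, where $Z$ is the sum of the $k$ selected vectors. An automaton can accumulate this inner product without storing $Z$. A query learner can change one vote and observe the effect. In a walk with $N\gg M$, however, the clocks move long before a clear vote can be reversed. The reversal is then hidden by newly selected vectors.

This is not yet enough. The learner can watch one clock move by one unit, which isolates the difference of two table entries, and can later observe the same difference after a vote has changed. We therefore use $Z$ only when the readings pass a checksum. Every nonzero linear combination of nearby observations then involves many entries. Observations that are far apart in time share few entries, by Example~\ref{ex:clock}. These two bounds do not match at any one noise rate, so we use a ladder of rates and find an unoccupied rung by the pigeonhole principle.

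\subsection{The hard automata}
\label{sec:construction}

Fix an integer $C\ge1$, which will be the exponent in the learner's running time. For $1\le i\le B+1$ define the constants
\[
E=32C+6,\quad B=2^{E+3},\quad \Gamma=9EB^4,\quad
A_i=3E\,\Gamma^{B+2-i},\quad D_i=\frac{\Gamma^{B+2-i}}{3B},\quad k=A_1 .
\]
The quantities that grow with $d$ are
\[
N=d^{\Gamma^{B+2}},\qquad R_i=d^{\Gamma^i},\qquad M=2d^8+1,\qquad q=\text{the least prime}\ge d^{5B}.
\]
We always take $d$ large in terms of $C$. The parameters satisfy
\begin{equation}
R_i^{A_i/3}=N^E,\qquad R_i^{3D_i}=N^{1/B},\qquad D_i=B^3A_{i+1}\quad(\text{the last for }i\le B).
\label{eq:params}
\end{equation}

\paragraph{Layout.} The input consists of $N^5$ {\em copies}, and each copy consists of $k$ {\em blocks}. Block $j$ is a clock followed by $N+1$ {\em entries}, indexed by $(j,c)$ for $0\le c\le N$. An entry consists of $d^2$ votes. Their outcomes spell $d$ integers of $d$ bits each, and reducing these modulo $q$ gives the {\em value} $z_{j,c}\in\Z_q^d$. The readings of a copy form its {\em clock vector} $\mathbf c=(c_1,\dots,c_k)$, which {\em selects} the entries $(j,c_j)$.

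\paragraph{Checksum.} Choose $\kappa$ with $N^3\le2^\kappa<2N^3$, and draw independent uniform $\eta_{j,c}\in\F_2^\kappa$. For $i\le B$ choose a prime $\pi_i$ with $kR_i^2<\pi_i\le R_i^3$, and put
\[
G_i(j,c)=(1,\alpha,\dots,\alpha^{D_i-1})\in\F_{\pi_i}^{D_i},\qquad\text{where }\alpha=(j-1)R_i^2+(c\bmod R_i^2).
\]
The {\em checksum} of $\mathbf c$ is $\sum_j\big(\eta_{j,c_j},G_1(j,c_j),\dots,G_B(j,c_j)\big)$. Its first part is a simple tabulation hash \citep{pt}, and the other parts are Reed--Solomon syndromes. Given $\eta$, fix a most likely checksum under uniform inputs and call it the {\em target}.

\paragraph{Label.} A copy is {\em active} if its checksum equals the target and all votes in its selected entries are clear. Let $F\colon\Z_q\to\{\pm1\}$ be $+1$ on $\{0,\dots,(q-1)/2\}$ and $-1$ elsewhere. For $s\in\Z_q^d$ define
\[
f_s(x)=F\Big(\Big\langle s,\sum_{j=1}^kz_{j,c_j}\Big\rangle\Big),
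\]
evaluated in the first active copy. If no copy is active, $f_s(x)=1$.

\begin{lemma}
\label{lem:size}
The input length is $n\le N^7$. For every $\eta$ and $s$, the function $f_s$ is computed by an automaton with at most $m=N^{16}$ states. A uniform input has an active copy with probability at least $1-e^{-N/4}$.
\end{lemma}

\subsection{What a walk sees}

The {\em skeleton} of a random walk consists of $\eta$, the update indices, and the bits of all clocks at all times. The bits drawn for the votes are independent of it. Put $\theta_i=nR_i/N$, the number of steps in which a clock receives $R_i$ updates on average. These time scales form the ladder of noise rates.

\begin{definition}[Typical skeleton]
A skeleton is {\em typical} if every copy satisfies the following.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item For $i\le B$, in any stretch of at most $B\theta_i$ steps, each clock receives fewer than $R_i^2$ updates and each vote fewer than $d$.
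\item Any $dn$ consecutive steps update every coordinate.
\item For $i\le B+1$, the clock vectors at two times more than $\theta_i$ apart agree in fewer than $A_i$ positions.
\item In any stretch of at most $Bdn$ steps, at most $B$ distinct clock vectors have the same checksum.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:typical}
The skeleton of a walk with $T\le m^C$ steps is typical with probability $1-o(1)$.
\end{lemma}

A {\em hit} of a copy is a clock vector that it visits and that has the target checksum. Repeated visits count as one hit. The {\em incidence matrix} of a set of hits has a row for each hit and a column for each entry selected by one of them. It has a $1$ where the hit selects the entry and a $0$ elsewhere. Call $\Lambda\in\{0,1\}^{b\times r}$ {\em admissible} if $b\le B$, its columns are linearly independent over $\R$, and their span contains the all-ones vector.

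\begin{lemma}[Fresh entries hide the others]
\label{lem:groups}
Given a typical skeleton, one can in polynomial time partition the hits of each copy into groups, and choose for each group $g$ a time $t_g$ and a set of {\em pivot} entries, so that the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With the pivot columns listed first, the incidence matrix of $g$ equals $[\,\Lambda_g\mid\Lambda_g\Theta_g\,]$ modulo $q$, where $\Lambda_g$ is admissible and $\Theta_g$ is a matrix over $\Z_q$.
\item Whenever the copy is active with its clock vector in $g$, the selected entries have the same values as at time $t_g$.
\item If a pivot entry of $g$ is selected by a hit in another group $g'$ of the copy, then $|t_g-t_{g'}|>dn$.
\end{enumerate}
\end{lemma}

By (c) and (T2), the pivot values are fresh. By (a) and (b), the sums $\sum_jz_{j,c_j}$ seen in a group are therefore the rows of $\Lambda_gY$, for a nearly uniform matrix $Y$ that is independent across groups. Appendix~\ref{app:hard} proves the three lemmas.

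\section{Understanding related inputs and simulating their labels}
\label{sec:related}

The rows of $\Lambda_gY$ can be linearly dependent. For example, two hits whose partial checksums agree after some block can be spliced there to give two more valid clock vectors. The four sums satisfy $Z_1+Z_2=Z_3+Z_4$. Rounded inner products for three of them determine the fourth label except with probability about $d/q$. We cannot tolerate that error, because $q$ is smaller than the number of states and the walk may be far longer. The labels have to be exactly right.

\subsection{An exact decomposition into boxes}

Fix an admissible $\Lambda\in\{0,1\}^{b\times r}$. The {\em color} of $u\in\Z_q^r$ is $F(\Lambda u)\in\{\pm1\}^b$, with $F$ applied to each coordinate. Write $J_\ell=\{0,\dots,\ell-1\}$. A {\em box} is a set
\[
u_0+V(J_{\ell_1}\times\dots\times J_{\ell_r})\subseteq\Z_q^r,\qquad V\in\mathrm{GL}_r(\Z_q),\quad \ell_1,\dots,\ell_r\in\{d,d+1\}.
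\]
Independent LWR samples let us place a vector of $r$ inner products uniformly in any box we choose.

\begin{theorem}[Box decomposition]
\label{thm:boxes}
For every $B$ there is a constant $c_B$ such that the following holds for all $d\ge2$, all primes $q\ge c_Bd^{4B+2}$ and all admissible $\Lambda$. The uniform distribution on $\Z_q^r$ is a mixture of uniform distributions on monochromatic boxes.
\end{theorem}

\begin{proof}[Proof sketch]
Axis-parallel boxes cover everything except a thin layer around the color boundaries. Cover each point of that layer by a random box that has a corner there and takes long steps into the interior of the same color. This puts a small excess weight on interior points. Having two side lengths lets us remove the excess one point at a time.
\end{proof}

\begin{lemma}[Sampler]
\label{lem:sampler}
For the parameters of Section~\ref{sec:construction}, there is a polynomial-time procedure $\textsc{Sample}(\Lambda)$ that uses an LWR source and returns $Y\in\Z_q^{r\times d}$ and $\sigma\in\{\pm1\}^b$. Up to statistical distance $2^{-\Omega(d)}$, the matrix $Y$ is uniform and:
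\begin{enumerate}[label=(\alph*),leftmargin=*]
\item for a real source with $s_1=1$, we have $\sigma=F(\Lambda Ys)$;
\item for a null source, $\sigma$ is the color of a uniform point independent of $Y$.
\end{enumerate}
\end{lemma}

\subsection{Simulating the walk}

Algorithm~\ref{alg:sim} writes the output of the sampler into the pivot entries. For an entry $e$ selected by a hit in $g$, let $\Xi(g,e)$ be the set of random draws that supply the bits of $e$ at time $t_g$. Each draw is either an initial bit or the fresh bit of an update. These sets are determined by the skeleton.

\begin{algorithm}[ht]
\caption{A labeled random walk from independent LWR samples}
\label{alg:sim}
\begin{algorithmic}[1]
\Procedure{Simulate}{$\eta,T$}
\State Draw $T$ update indices and all clock bits. Abort if the skeleton is not typical.
\State Form the groups and pivots of Lemma~\ref{lem:groups}.
\State Draw all vote bits except those in the sets $\Xi(g,e)$ with $e$ a pivot of $g$.
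\For{each group $g$}
\State Let the rows of $Z_g$ be the values of its non-pivot entries at time $t_g$.
\State $(Y_g,\sigma_g)\gets\textsc{Sample}(\Lambda_g)$
\State Draw its pivot bits uniformly, subject to the pivot values being the rows of $Y_g-\Theta_gZ_g$.
\EndFor
\State At each time, find the first active copy and the group $g$ of its current hit.
\State Label that time by the hit's coordinate of $\sigma_g$, or by $1$ if no copy is active.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Simulation]
\label{lem:sim}
Let $T\le m^C$. Algorithm~\ref{alg:sim} runs in time $\poly(d)$. Condition on any typical skeleton. For a real source with $s_1=1$, the output is within statistical distance $2^{-\Omega(d)}$ of a random walk with that skeleton, labeled by $f_s$. For a null source, up to the same distance, the points form such a walk and are independent of all the $\sigma_g$.
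\end{lemma}

Theorem~\ref{thm:main} follows by running the learner on the simulated walk and testing its hypothesis on fresh simulated points. Appendix~\ref{app:related} gives this argument and the other proofs for this section.

\section{Conclusion}

Whether correlated examples can replace queries for automata depends on where the noise falls. Noise stability on prefixes is enough to learn any automaton. When the noise falls on random coordinates, the entire labeled walk of a suitable automaton can be generated from independent LWR samples. Under Assumption~\ref{as:lwr}, automata thus separate the random walk both from membership queries and from the cyclic walk.

The lower bound has two limitations. It rules out polynomial time, but it does not exclude a quasi-polynomial algorithm, or a polynomial one for branching programs of constant width. It also uses the sharp edges of the rounding intervals, so basing it on learning with errors would need a different decomposition.

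\appendix
\section{Omitted proofs}

\subsection{Proofs for Section~\ref{sec:stability}}
\label{app:cyclic}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
For a space $\mathcal V$ of functions of the first $t$ bits, let $P_{\mathcal V}f$ be obtained by projecting $f(\cdot,z)$ orthogonally onto $\mathcal V$ for every suffix $z$. Let $\mathcal V_0$ be the constants, so that $P_{\mathcal V_0}f=f$.

Suppose we have an orthonormal basis of $\mathcal V_{t-1}$ with at most $m$ elements. These functions and their products with $x_t$ form an orthonormal family $u=(u_1,\dots,u_r)$ with $r\le2m$. Its span $\mathcal W_t$ satisfies $P_{\mathcal W_t}f=P_{\mathcal V_{t-1}}f$. Let $K=K_{\{1,\dots,t\}}(fu)$. The two prefixes in \eqref{eq:stability} are independent given the suffix, so
\[
K=\E_z\big[g(z)g(z)^\top\big],\qquad g(z)=\E_y[f(y,z)u(y)].
\]
Since $f(y,z)$ depends on $y$ only through the state it reaches, every $g(z)$ lies in the span of $m$ fixed vectors. Hence $K$ has rank at most $m$. For a unit vector $a$, the number $a^\top Ka$ is the squared norm of the projection of $f$ associated with the function $\langle a,u\rangle$.

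One full sweep of the cyclic walk gives a fresh uniform $x$, and the next $t$ steps give $x'$. Average $L$ such independent samples and symmetrize to get $\widetilde K$. Each entry of a sample has second moment $\E[u_i(y)^2]\,\E[u_j(y')^2]=1$. Therefore $\Delta_t=\|\widetilde K-K\|_{\mathrm{op}}$ has expectation at most $2m/\sqrt L$.

Let $\mathcal V_t\subseteq\mathcal W_t$ correspond to the top $\min(m,r)$ eigenvectors of $\widetilde K$. At most $m$ eigenvectors are discarded. By Weyl's inequality each discarded $a$ has eigenvalue at most $\Delta_t$, so $a^\top Ka\le2\Delta_t$. It follows that
\[
\|P_{\mathcal V_t}f\|^2\ge\|P_{\mathcal V_{t-1}}f\|^2-2m\Delta_t .
\]
Finally, estimate the coefficients of $f$ in $\mathcal V_n$ from $L$ fresh uniform points, and call the result $\widetilde f$. Then
\[
\E\|f-\widetilde f\|^2\le\frac{4m^2n}{\sqrt L}+\frac mL\le\frac{5m^2n}{\sqrt L}.
\]
The error of $\operatorname{sign}\widetilde f$ is at most $\|f-\widetilde f\|^2$. By Markov's inequality, $L=\lceil(5m^2n/\epsilon\delta)^2\rceil$ suffices. Each basis is stored as a linear map applied to the previous family, so all functions can be evaluated in polynomial time.
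\end{proof}

\subsection{Proofs for Section~\ref{sec:hard}}
\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
A copy has $k(N+(N+1)d^2M)\le N^2$ coordinates, so $n\le N^7$. By \eqref{eq:params}, the number of possible checksums is at most $2N^3\prod_{i\le B}R_i^{3D_i}=2N^4$.

The automaton stores its position, the partial checksum of the current copy, the current clock reading and the tally of the current vote. It also stores a running sum in $\Z_q$, and a flag recording whether a selected vote was unclear. When a vote in the selected entry ends with outcome $1$, it adds $2^\beta s_\iota$ to the sum, where the vote encodes bit $\beta$ of coordinate $\iota$. At the end of a copy it enters one of two absorbing states if the copy is active, and otherwise resets. The number of states is at most
\[
(n+1)\cdot2N^4\cdot(N+1)(M+1)\cdot q\cdot2+2\le N^{16}.
\]

A copy has the target checksum with probability at least $1/(2N^4)$. Given its clocks, some selected vote is unclear with probability at most $kd^2\cdot2d/\sqrt M\le1/2$. So the $N^5$ copies are active independently, each with probability at least $1/(4N^4)$.
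\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
{\bf The update indices.} In $B\theta_i$ steps a clock receives $BR_i$ updates in expectation. For $i\le B$ a vote receives $BR_iM/N\le1$ updates in expectation. Since $R_i\ge d$, Chernoff bounds show that each instance of (T1) fails with probability $e^{-\Omega(d)}$. Each instance of (T2) fails with probability at most $ne^{-d}$. We also use two further properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $i\le B+1$, any $\theta_i$ consecutive steps update at least $R_i/4$ distinct coordinates of each clock.
\item Any stretch of at most $Bdn$ steps updates each clock at most $2BdN$ times.
\end{enumerate}
For (i), each step updates a new coordinate of the clock with probability at least $N/(2n)$, until half of them have been updated. Since $R_i\le N$, an instance fails with probability at most $\Pr[\mathrm{Bin}(\theta_i,N/2n)<R_i/4]\le e^{-R_i/16}$. Property (ii) is another Chernoff bound. There are $\poly(d)$ instances altogether, so all of them hold with probability $1-o(1)$. Fix indices for which they do.

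{\bf Property (T3).} Fix a copy, a scale $i$, and two times more than $\theta_i$ apart. The $k$ clocks are now independent. By (i) and Example~\ref{ex:clock}, each has equal readings at the two times with probability at most $2R_i^{-1/2}\le R_i^{-1/3}$. By \eqref{eq:params}, at least $A_i$ agree with probability at most $2^kN^{-E}$. The number of choices is at most $(B+1)N^5T^2\le(B+1)N^{E-1}$, so the total failure probability is $O(1/N)$.

{\bf Property (T4).} Fix the clock bits too, so that only $\eta$ is random. By (ii), a copy visits at most $2kBdN+1\le N^2$ clock vectors in a stretch. Any set of more than $B=2^{E+3}$ of them contains $E+3$ whose incidence vectors are linearly independent over $\F_2$. The hashes $\sum_j\eta_{j,c_j}$ of such vectors are independent and uniform. They all coincide with probability at most $N^{-3(E+2)}$. A union bound over at most $N^{2(E+3)}$ subsets gives $N^{-E}$. There are at most $N^5(T+1)$ choices of a copy and a starting time, which finishes the proof.
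\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:groups}]
Fix a copy and order its hits by the times of their first visits. Cut this list at every gap longer than $dn$, and call the pieces {\em clusters}. By (T4), a cluster has at most $B$ hits.

Fix a cluster. It has at most $B-1$ gaps, so there is an $i\le B$ such that no gap lies in $(\theta_i,\theta_{i+1}]$. Cut the cluster at the gaps longer than $\theta_{i+1}$. The pieces are the groups. Let $t_g$ be the earliest visit to a hit in $g$.

{\bf Proof of (b).} Since $A_1=k$, property (T3) shows that all visits to a hit occur within $\theta_1$ steps of the first. The gaps inside $g$ are at most $\theta_i$. Hence all visits to hits of $g$ occur in $[t_g,t_g+B\theta_i]$. By (T1), a vote receives fewer than $d$ updates in this interval. If it is clear at some time in the interval, its outcome then is the same as at $t_g$.

{\bf Proof of (a).} Call a block {\em shared} if two hits in different groups of the cluster have the same reading in it, and {\em private} otherwise. By (T3) at scale $i+1$, at most $B^2A_{i+1}$ blocks are shared. This is less than $k$, so there is a private block.

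Let $I$ be the incidence matrix of $g$, and let $I'$ consist of its columns from private blocks. We claim that $I$ and $I'$ have the same left kernel over $\mathbb Q$. By Cramer's rule, the left kernel of $I'$ has a basis of integer vectors $\lambda$ with $\|\lambda\|_\infty\le B!$. Fix one, and put $y=\lambda^\top I$. We must show that $y=0$.

The support of $y$ lies in shared blocks, and each block has at most $B$ columns. So the support has size at most $B^3A_{i+1}=D_i$. The columns of a private block sum to the all-ones vector, so the coordinates of $\lambda$ sum to zero. All hits have the same checksum, and therefore
\[
\sum_{(j,c)}y_{j,c}\,G_i(j,c)=0\quad\text{in }\F_{\pi_i}^{D_i}.
\]
By (T1), the readings of any one clock in $g$ differ by less than $R_i^2$. Distinct columns of $I$ thus have distinct values of $\alpha$. Any $D_i$ Vandermonde vectors with distinct $\alpha$ are linearly independent, so $y\equiv0\pmod{\pi_i}$. Since $\|y\|_\infty\le B\cdot B!<\pi_i$, we get $y=0$.

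It follows that $I$ and $I'$ have the same column space over $\mathbb Q$. Choose a basis for it among the columns of $I'$. These are the pivots, and they form $\Lambda_g$. Their span contains the all-ones vector, so $\Lambda_g$ is admissible. By Cramer's rule, every other column of $I$ is a rational combination of the pivots with denominators at most $B!<q$. Reducing the coefficients modulo $q$ gives $\Theta_g$.

{\bf Proof of (c).} A pivot lies in a private block, so no other group of its cluster selects it. The times $t_g$ of groups in different clusters are more than $dn$ apart.
\end{proof}

\subsection{Proofs for Section~\ref{sec:related}}
\label{app:related}

\begin{proof}[Proof of Theorem~\ref{thm:boxes}]
Implicit constants depend only on $B$, and all balls are in the $\ell_\infty$ norm. Note that $r\le b\le B$. Let $\mathcal C$ be the cone of nonnegative combinations of indicators of monochromatic boxes. It suffices to show that the constant function $1$ lies in $\mathcal C$. Write $\delta_u$ for the indicator of the point $u$.

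{\bf Step 1: tiles.} Put $W=d^2$. Every integer that is at least $W$ is a sum of terms equal to $d$ or $d+1$. So if a product of cyclic intervals of lengths at least $W$ is monochromatic, its indicator lies in $\mathcal C$.

Partition $\Z_q$ into intervals with lengths in $[W,2W)$, and call products of these intervals {\em tiles}. Let $X$ be the union of the tiles that are not monochromatic. If $u\in X$, some coordinate of $\Lambda u$ is within $2rW$ of one of the two jumps of $F$. Every row of $\Lambda$ is nonzero, because the column span contains the all-ones vector. Hence
\begin{equation}
|X|=O(Wq^{r-1}).
\label{eq:layer}
\end{equation}

{\bf Step 2: removing an interior point.} Call $u$ {\em deep} if the ball of radius $4W$ around it is monochromatic. For deep $u$, let $Q_u=I_1\times\dots\times I_r$ be the union of the $3^r$ tiles equal or adjacent to the tile of $u$. This set is monochromatic, and $I_j$ has at least $W$ points on each side of $u_j$.

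Both $\one_{I_j}-\delta_{u_j}$ and $\one_{I_j}+\delta_{u_j}$ are sums of two indicators of subintervals of $I_j$ of length at least $W$. Thus $\bigotimes_j(\one_{I_j}+\tau_j\delta_{u_j})\in\mathcal C$ for every $\tau\in\{\pm1\}^r$. Average over the $\tau$ with $\prod_j\tau_j=-1$. All mixed terms cancel, and we obtain
\begin{equation}
\one_{Q_u}-\delta_u\in\mathcal C.
\label{eq:hole}
\end{equation}

{\bf Step 3: covering a boundary point.} Remove from $\R^r$ the hyperplanes on which some coordinate of $\Lambda v$ lies in $\frac12\Z$. What remains is a union of open convex cells. The arrangement is locally finite and $\Z^r$-periodic, so there are finitely many cells up to translation. There are also finitely many admissible matrices. Hence there is a constant $\varrho\in(0,1/4]$ such that every cell contains a closed ball of radius $2\varrho$.

Choose $o\in\R^r$ such that $\Lambda o$ is the all-ones vector. For $u\in\Z^r$ put $\widetilde u=(u+o/4)/q$. Each coordinate of $\Lambda\widetilde u$ equals $(t+1/4)/q$, where $t$ is the corresponding coordinate of $\Lambda u$. This number is never in $\frac12\Z$, and its fractional part is below $1/2$ exactly when $F(t\bmod q)=1$. So $\widetilde u$ lies in a cell, and that cell determines the color of $u$.

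Fix $u\in X$ and lift it to $\Z^r$. Let $P$ be the cell of $\widetilde u$, and let $z$ be the center of a ball of radius $2\varrho$ in $P$. Put $L=\varrho q/(rd)$, and take $c_B$ large enough that $L\ge\max(4W,2r)$. Draw the columns of a matrix $V$ independently and uniformly from the integer points in the ball of radius $L$ around $q(z-\widetilde u)/(rd)$.

Let $a\in J_d^r$ be nonzero, and put $\mu=\|a\|_1/(rd)$, so that $1/(rd)\le\mu<1$. Then
\[
\widetilde u+Va/q=(1-\mu)\widetilde u+\mu z'\qquad\text{for some $z'$ with }\|z'-z\|_\infty\le\varrho .
\]
By convexity, $P$ contains the ball of radius $\mu\varrho\ge L/q$ around this point. Therefore $u+Va$ is deep and has the color of $u$.

The entries of $V$ are independent. Each is uniform on at least $L$ and at most $q$ consecutive integers. By the Schwartz--Zippel lemma, $V$ is singular modulo $q$ with probability at most $r/L\le1/2$. Condition on $V$ being invertible. Then $u+VJ_d^r$ is a monochromatic box. Its expected indicator has the form
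\begin{equation}
\delta_u+\omega_u\in\mathcal C,
\label{eq:corner}
\end{equation}
where $\omega_u\ge0$ is supported on deep points.

To bound $\omega_u$, fix a point $u'$, a nonzero $a\in J_d^r$, and an index $j$ with $a_j\ne0$. Given the other columns, at most one value of column $j$ modulo $q$ gives $u+Va=u'$. This has probability at most $L^{-r}$ before the conditioning, and at most $2L^{-r}$ after it. So $\omega_u\le2d^rL^{-r}$ everywhere. By \eqref{eq:layer}, the total excess $\omega=\sum_{u\in X}\omega_u$ satisfies
\[
\max\omega=O\big(d^2q^{r-1}\cdot d^r\cdot(d/q)^r\big)=O(d^{2r+2}/q).
\]
For $q\ge c_Bd^{4B+2}$ with $c_B$ large, this gives $(6W)^r\max\omega\le1$.

{\bf Step 4: assembling the pieces.} Let $\mathcal T$ range over the monochromatic tiles. Then
\[
1=\sum_{u\in X}(\delta_u+\omega_u)
+\sum_{u\text{ deep}}\omega(u)\,(\one_{Q_u}-\delta_u)
+\sum_{\mathcal T}\Big(1-\sum_{u\text{ deep}:\ \mathcal T\subseteq Q_u}\omega(u)\Big)\one_{\mathcal T}.
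\]
Indeed, writing $\Omega=\sum_{u\text{ deep}}\omega(u)\one_{Q_u}$, the three sums equal $\one_X+\omega$, $\Omega-\omega$ and $1-\one_X-\Omega$. A tile lies in $Q_u$ for at most $(6W)^r$ points $u$, so the coefficients in the last sum are nonnegative. By \eqref{eq:corner}, \eqref{eq:hole} and Step~1, all three sums lie in $\mathcal C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
Theorem~\ref{thm:boxes} applies because $q\ge d^{5B}$ and $d$ is large. There are at most $2^rq^{r+r^2}=\poly(d)$ boxes, so linear programming finds rational mixture weights in polynomial time. Draw a box $u_0+V\prod_jJ_{\ell_j}$ from the mixture, and let $\sigma$ be its color.

We have $d<q/p<d+1$. So the preimages of $\lfloor\cdot\rfloor_p$ are intervals of length $d$ or $d+1$, and both lengths occur. For each $j\le r$ fix a preimage $t_j+J_{\ell_j}$. Draw samples until one has the corresponding rounded value, and let $v$ be its vector. In both cases of the lemma, $q$ draws suffice except with probability $e^{-d}$. If they do not suffice, abort. Put $v_j=v-t_j\mathbf e$, where $\mathbf e=(1,0,\dots,0)^\top$. Let $A$ be the matrix with rows $v_j^\top$, and output $\sigma$ together with
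\[
Y=u_0\mathbf e^\top+VA.
\]

{\bf Proof of (a).} Since $\langle s,\mathbf e\rangle=1$, the space $\Z_q^d$ is the direct sum of $\Z_q\mathbf e$ and $H=\{v:\langle s,v\rangle=0\}$. Given the box, $A=a\mathbf e^\top+A'$, where $a$ is uniform on $\prod_jJ_{\ell_j}$ and the rows of $A'$ are uniform on $H$, all independently. Hence
\[
Y=(u_0+Va)\mathbf e^\top+VA'.
\]
Because $V$ is invertible, $VA'$ is uniform on $H^r$ and independent of the box and of $a$. By the choice of the mixture, $u_0+Va$ is uniform on $\Z_q^r$. So $Y$ is uniform. The point $Ys=u_0+Va$ lies in the box, so its color is $\sigma$.

{\bf Proof of (b).} For a null source, $A$ is uniform given the box, and hence so is $Y$. The color of the box has the law of the color of a uniform point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Typicality can be checked directly in polynomial time. The target checksum can be found by enumerating the $(N+1)^k$ clock vectors. To give an entry a prescribed value, draw each of its $d$ integers uniformly from the required residue class in $\{0,\dots,2^d-1\}$. Then draw each vote uniformly, and negate all its bits if the outcome is wrong. All the rational distributions involved can be sampled with error $2^{-\Omega(d)}$.

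Given the skeleton, the draws for the votes of a true walk are independent uniform bits. Let $e$ be a pivot of $g$. We claim that $\Xi(g,e)$ is disjoint from every other set $\Xi(g',e')$. This is clear if the entries occupy different coordinates. Otherwise $|t_g-t_{g'}|>dn$ by Lemma~\ref{lem:groups}(c), and by (T2) every coordinate was updated between the two times.

In particular, every $Z_g$ is determined by the draws made before the loop. In a true walk, given those draws, the pivot values are independent, and each is within distance $dq/2^d$ of uniform. Given its value, each pivot's bits are uniform subject to that value.

In the simulation, replace the output of each call to \textsc{Sample} by the ideal output described in Lemma~\ref{lem:sampler}. The matrices $Y_g$ are then independent and uniform, and so are the pivot values $Y_g-\Theta_gZ_g$. There are $\poly(d)$ groups and pivots, so the simulated points are within distance $2^{-\Omega(d)}$ of a true walk. For a null source they are generated without reference to the $\sigma_g$, which are independent of the $Y_g$. This proves the null claim.

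It remains to check the labels for a real source with $s_1=1$. By Lemma~\ref{lem:groups}(a), the sums $\sum_jz_{j,c_j}$ for the hits of $g$, with values taken at time $t_g$, are the rows of
\[
\Lambda_g(Y_g-\Theta_gZ_g)+\Lambda_g\Theta_gZ_g=\Lambda_gY_g .
\]
By Lemma~\ref{lem:groups}(b), a hit has this same sum at every visit at which the copy is active. Since $\sigma_g=F(\Lambda_gY_gs)$, every label equals $f_s$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a learner exists. Choose an integer $C$ such that it runs in time at most $m^C$ whenever $m\ge\max(n,2)$. Use the construction of Section~\ref{sec:construction} with this $C$. We break Assumption~\ref{as:lwr} for $a=5B$.

Given an LWR source, draw $\eta$ and run the learner for at most $m^C$ steps on $\textsc{Simulate}(\eta,m^C)$. Then obtain $d$ labeled test points from independent calls to $\textsc{Simulate}(\eta,0)$. A skeleton with no steps is always typical. Accept if nothing aborts and the learner outputs a circuit that errs on at most a $(1-\gamma)/2$ fraction of the test points. This takes time $\poly(d)$.

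{\bf Real source.} Suppose that $s_1=1$, which has probability $1/q$. By Lemma~\ref{lem:size}, $f_s$ is a valid target for every $\eta$. By Lemmas~\ref{lem:typical} and~\ref{lem:sim}, the joint law of $\eta$ and the simulated walk is within distance $o(1)$ of the true one. So the learner achieves error at most $\frac12-\gamma$ with probability at least $\gamma-o(1)$. Up to distance $2^{-\Omega(d)}$, the test points are independent, uniform and labeled by $f_s$. By Hoeffding's inequality, such a circuit passes with probability $1-o(1)$. The overall acceptance probability is at least $\gamma/(2q)$.

{\bf Null source.} Fix $\eta$ and the learner's circuit. In a walk with no steps, each group has one hit and $\Lambda_g=(1)$. By Lemmas~\ref{lem:size}, \ref{lem:sampler}(b) and~\ref{lem:sim}, each test example is within distance $2^{-\Omega(d)}$ of a pair $(x,F(t))$, where $t$ is uniform and independent of $x$. The circuit therefore errs on each test point with probability at least $\frac12-\frac1{2q}-2^{-\Omega(d)}$, independently. The acceptance probability is $2^{-\Omega(d)}$.

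The advantage is at least $\gamma/(2q)-2^{-\Omega(d)}\ge1/\poly(d)$ for all large $d$. This contradicts Assumption~\ref{as:lwr}.

{\bf The other two models.} These follow from the simulations of \citet{bmos}. Deleting the steps that leave the point unchanged gives the flipping walk. For a $\rho$-correlated pair, wait until every coordinate has been updated, and record the point. Draw $\ell\sim\mathrm{Bin}(n,1-\rho)$, continue until exactly $\ell$ distinct coordinates have been updated, and record the point again. The updated set is a uniform set of size $\ell$, so the pair has the right law. Each simulation takes $O(n\log n)$ expected steps per example. After truncation, a learner for either model gives a polynomial-time random walk learner with $\gamma/2$ in place of $\gamma$, which we have ruled out.
\end{proof}

\end{document}
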